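\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[total={6.4in,8.6in]}{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf Sequential Chart Review for Semi-Supervised Inference on Treatment Regimes: Exact Efficiency Bounds by Optimal Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Studying a treatment regime with electronic medical records may require manual review of charts to obtain the treatment and the outcome. We consider a pool of $N=n^\kappa$ patients with $p$ known covariates, of whom $n$ may be reviewed in one or more rounds. The outcome is discrete, and the nuisance functions have H\"older smoothness $s<p/4$, which is too low for root-$n$ inference from a random sample. For a general class of smooth functionals, we find the exact local asymptotic minimax variance over all designs with a given number of rounds, including fully sequential designs. The result holds for $\kappa$ in an explicit range, apart from a sequence of transition points. The bound is determined by a finite optimal stopping problem and is attained by an asymptotically normal estimator that combines imputation with stopped scores. In contrast to the classical theory, rounds beyond a pilot study matter at first order. With $\rho=p/(4s)$, efficient estimation of the value of a regime in one round has pool-size exponent $\rho$. With two or more rounds the exponent drops to $\rho-(\rho-1)/m^*$, where the integer $m^*$ depends on the propensity score. At propensity $1/2$ it equals $10$ for two rounds and $6$ for sequential review. For the coefficients of the least squares linear regime, further rounds reduce the variance but never the exponent.
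\end{abstract}

\section{Introduction}

Electronic medical record (EMR) data are a major resource for precision medicine, but the variables needed to assess a treatment regime are often available for few patients. Gunn, Lu and Song (2022) formulated this as a semi-supervised problem in which an unlabeled record lacks both the treatment and the outcome. Building on Chakrabortty and Cai (2018), they imputed the contrast function by kernel smoothing and projected it on linear rules. Their aim was to turn unlabeled records into statistical efficiency. Their labeled records form a random sample, and their bandwidth conditions require smoothness $s>p/2$ in $p$ covariates.

Some such restriction is unavoidable with random samples. Higher-order influence functions extend root-$n$ inference down to $s=p/4$ (Robins et al.\ 2008, 2017), and below this level it fails (Robins et al.\ 2009; see also Birg\'e and Massart 1995). Recent work on low smoothness makes careful use of nearby observations in a fully labeled sample (Aronow and Lopatto 2026; Dobriban et al.\ 2026; Hou and Li 2026). An investigator who reviews charts has a further option, which is to choose nearby patients deliberately. Blum and Hu (2018) and Backurs, Blum and Gupta (2020) used this idea to estimate the error of the best predictor in a class with far fewer labels than are needed to learn it.

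The efficient choice of labels is studied in two-phase sampling (Tao, Zeng and Lin 2020) and active inference (Zrnic and Cand\`es 2024; Ma and Cand\`es 2026; Skalnes and Oberst 2026; Wang et al.\ 2026). These methods optimize a first-order variance through the sampling probabilities. The closest optimality result is that of Armstrong (2022), who showed that no sequential design improves on the optimized semiparametric bound. Whenever that bound can be reached by a small pilot study and one round of sampling, further rounds are therefore of no use at first order.

In this work, we solve the efficiency problem for $s<p/4$, where that bound may be out of reach. Theorems \ref{t1} and \ref{t2} give the exact bound for every number of rounds and every smooth local functional. Theorem \ref{t3} characterizes when it equals the classical bound. Theorem \ref{t4} shows that, for the value of a regime, a second round lowers the pool size required for efficiency by a power of $n$. The saving uses the fact that the treatment is hidden until a chart is opened: the reviewer looks at the treatments of a few similar patients and then decides whether to read more of them.

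Several classical ideas enter the solution. The stopping rules are bounded relatives of inverse sampling (Haldane 1945; DeGroot 1959), and Okamoto, Amari and Takeuchi (1991) showed in a parametric, higher-order setting that stopping rules alter curvature terms. Our information measure has the form of a Gittins (1979) index, and the duality that produces the design is of the type introduced by Elfving (1952). The bias corrections use the multiresolution truncation of Robins et al.\ (2008, 2017) and incomplete $U$-statistics (Blom 1976).

Section \ref{s2} sets out the framework, and Section \ref{s3} describes the benchmark of a single round. Section \ref{s4} contains the general theory, which Section \ref{s5} applies to treatment regimes. Section \ref{s6} discusses what remains open. Proofs are collected in the Appendix.

\section{Treatment Decisions with Chart Review of EMR Data}\label{s2}

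Each patient has covariates $X\in[0,1]^p$, a treatment $A\in\{0,1\}$, and an outcome $Y$ taking values in a finite set of at least two real numbers. We call $Z=(A,Y)\in\cZ$ the label. Write $f$ for the density of $X$ and $q_x(z)=P(Z=z\mid X=x)$. Let $Q(x,a)=E(Y\mid X=x,A=a)$ and $C(x)=Q(x,1)-Q(x,0)$. Under consistency, no unmeasured confounding and positivity, the value of a measurable regime $\delta:[0,1]^p\to\{0,1\}$ and the coefficients of the least squares linear regime are
\[
V(\delta)=E\,Q\{X,\delta(X)\},\qquad
\beta^*=\Lambda^{-1}E\{\widetilde XC(X)\},
\]
where $\widetilde X=(1,X')'$ and $\Lambda=E(\widetilde X\widetilde X')$. We treat both through the general functional
\[
\theta(P)=\int\phi(x,q_x)f(x)\,dx,\qquad \phi(x,q)=\sum_{l=1}^{l_0}w_l(x)\phi_l(q).
\]
The weights $w_l$ are known. For $\beta^*$ they involve $\Lambda$, which we deal with in Section \ref{s5}.

The pool consists of $N=\lfloor n^\kappa\rfloor$ independent patients, where $\kappa>1$. All covariates are observed, and at most $n$ labels may be read. An \emph{$r$-round design} reads a pilot batch of $o(n)$ labels and then at most $r$ further batches. Each batch may depend on all covariates, on external randomization, and on the labels in earlier batches. The case $r=\infty$ includes every sequential design. A \emph{procedure} is a sequence of designs and estimators indexed by $n$.

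Let $\mathbf 1_z$ be the point mass at $z$. The first two influence functions of $\phi(x,\cdot)$ at $q$ are
\[
\psi_1(z)=D\phi[\mathbf 1_z-q],\qquad
\psi_2(z,z')=D^2\phi[\mathbf 1_z-q,\mathbf 1_{z'}-q].
\]
Their norms are taken in $L_2(q)$ and $L_2(q\otimes q)$. Inside an expectation over $X$ they are evaluated at $(X,q_X)$. We work under the following conditions, in which $\|\cdot\|_{C^s}$ is the H\"older norm and $L$ is a constant.
\begin{itemize}
\item[(C1)] The model $\cP$ consists of all laws with $\|f\|_{C^{2s}}<L$, $\inf f>1/L$, $\max_z\|q_\cdot(z)\|_{C^s}<L$ and $\inf_{x,z}q_x(z)>1/L$. Here $0<s<p/4$.
\item[(C2)] Each $w_l$ is bounded and measurable, and each $\phi_l$ is infinitely differentiable on the open probability simplex.
\item[(C3)] $\inf_{P\in\cP}E\|\psi_1\|>0$.
\end{itemize}
Let $\cP(P_0,\eta)$ be the set of laws in $\cP$ whose $(f,q)$ is within $\eta$ of that of $P_0$ in supremum norm. The efficiency bound for $r$ rounds is
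\[
\mathcal R_r(P_0,\kappa)=\inf\ \lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{P\in\cP(P_0,\eta)}nE_P\{\widehat\theta-\theta(P)\}^2,
\]
where the infimum is over $r$-round procedures. These may depend on $P_0$, although the one we construct does not.

\section{Inference using a Single Round of Review}\label{s3}

If labels are sampled with intensity proportional to $\omega(X)$, first-order theory gives the variance $E\omega(X)\,E\{\|\psi_1\|^2/\omega(X)\}$. For a linear combination of $\beta^*$ and $\omega=1$, this is the variance in Theorem 1 of Gunn et al.\ (2022). Its infimum over $\omega$ is $S_*(P)^2$, where
\[
S_*(P)=E\|\psi_1\|.
\]
We call $S_*^2$ the classical bound.

Under (C1) this calculation omits a second-order bias. Put
\[
\rho=\frac p{4s}>1,\qquad \kappa_m=\rho-\frac{\rho-1}m\quad(m\ge2).
\]
On a cube of volume $n^{-\rho}$, the function $q_x$ can vary by order $n^{-1/4}$, and such variation can change $\theta$ by order $n^{-1/2}$. Detecting it requires several labels from one cube. The pool has about $N^mn^{-\rho(m-1)}$ clusters of $m$ patients that share a cube, and this exceeds $n$ when $\kappa>\kappa_m$. For $\kappa_m<\kappa<\kappa_{m+1}$, the reviewer thus has ample clusters of size $m$ and negligibly few larger ones.

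In a single round, the number of charts read in a cluster is fixed in advance. The case $r=1$ of our results gives the variance
\begin{equation}\label{batch}
\left[E\left\{\|\psi_1\|^2+\frac{\|\psi_2\|^2}{2(m-1)}\right\}^{1/2}\right]^2.
\end{equation}
Unless $\psi_2$ vanishes, one round cannot reach the classical bound for any $\kappa<\rho$. We next determine how much of the excess is removed by looking at the labels as they arrive.

\section{Semi-Supervised Inference with Sequential Review}\label{s4}

\subsection{A Stopping Problem and the Lower Bound}

Fix $m\ge2$ and a positive probability vector $q$, and let $Z_1,\dots,Z_m$ be independent with law $q$. An \emph{$r$-stage rule} reads these variables in order, in at most $r$ batches. The first batch has a fixed positive size, and each later size is a function of the values already read. We identify a rule with the total number $\tau\le m$ that it reads. The set $\cT_{m,r}$ of such rules is finite.

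Let $\mathbb V=\{v\in\mathbb R^{\cZ}:\sum_zv(z)=0\}$. A \emph{direction} is a pair $h=(v,\Sigma)$, where $v\in\mathbb V$ and $\Sigma$ is a symmetric matrix with rows in $\mathbb V$. It describes a change in the mean and covariance of a random perturbation of $q$ shared by a cluster. Define
\begin{align*}
M_j(h)&=\sum_{i\le j}\frac{v(Z_i)}{q(Z_i)}+\sum_{i<l\le j}\frac{\Sigma(Z_i,Z_l)}{q(Z_i)q(Z_l)},\\
\partial_h\phi&=\sum_z\psi_1(z)v(z)+\frac12\sum_{z,z'}\psi_2(z,z')\Sigma(z,z').
\end{align*}
The operator $\partial_h$ is defined in the same way for any smooth function of $q$. The sequence $M_j(h)$ is a centered martingale. Differentiating $\prod_iq(z_i)$ and applying optional stopping shows that every fixed statistic $T$ of $Z_1,\dots,Z_\tau$ satisfies
\begin{equation}\label{score}
\partial_hE_qT=E_q\{TM_m(h)\}=E_q\{TM_\tau(h)\}.
\end{equation}
The largest information per label, and its dual, are
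\begin{equation}\label{program}
I_{m,r}(h;q)=\max_{\tau\in\cT_{m,r}}\frac{E_qM_\tau(h)^2}{E_q\tau},\qquad
\sigma_{m,r}(x,q)=\max\{\partial_h\phi:I_{m,r}(h;q)\le1\}.
\end{equation}
Since $\tau=m$ is allowed, $I_{m,r}^{1/2}$ is a norm in $h$. It is jointly continuous in $(h,q)$. Hence $\sigma_{m,r}$ is finite, continuous in $q$, and Lipschitz in the weights $w_l(x)$, uniformly over compact sets of positive $q$. Put
\[
S_{m,r}(P)=E\,\sigma_{m,r}(X,q_X).
\]

\begin{theorem}\label{t1}
Assume (C1)--(C3). Let $m\ge2$, $1\le r\le\infty$ and $1<\kappa<\kappa_{m+1}$. For every $P_0\in\cP$, every $\eta>0$ and every $r$-round procedure,
\[
\liminf_{n\to\infty}\sup_{P\in\cP(P_0,\eta)}nE_P\{\widehat\theta-\theta(P)\}^2\ge S_{m,r}(P_0)^2.
\]
This remains true if $f$ is known.
\end{theorem}

The designs in Theorem \ref{t1} need not work cluster by cluster. They may use the whole geometry of the pool and move between patients in any order.

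\subsection{Imputation with Stopped Scores}\label{s42}

Problem \eqref{program} maximizes a linear function under finitely many convex constraints, which hold strictly at $h=0$. By the Karush--Kuhn--Tucker theorem, a feasible $h^*$ is optimal if and only if there are weights $\lambda_\tau\ge0$, vanishing unless $E_qM_\tau(h^*)^2=E_q\tau$, such that
\[
\partial_h\phi=\sum_\tau\lambda_\tau E_q\{M_\tau(h^*)M_\tau(h)\}\quad\text{for all }h.
\]
By \eqref{score}, this says that the polynomial
\begin{equation}\label{F}
F(q')=\sum_\tau\lambda_\tau E_{q'}M_\tau(h^*)
\end{equation}
has the same first and second derivatives at $q$ as $\phi$. Here $M_\tau$ is always computed with $q$, so $F(q)=0$. Taking $h=h^*$ gives
\begin{equation}\label{kkt}
\sum_\tau\lambda_\tau E_qM_\tau(h^*)^2=\sum_\tau\lambda_\tau E_q\tau=\sigma_{m,r}.
\end{equation}
We use the multipliers $\lambda_\tau$ as sampling intensities.

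Suppose $\kappa>\max(\kappa_m,2\rho/3)$. By discarding records we may assume that $\kappa<\rho$. Choose $\varepsilon>0$ with
\begin{equation}\label{eps}
m\kappa-(m-1)(\rho+2\varepsilon)>1,\qquad \kappa-\varepsilon>2\rho/3.
\end{equation}
A \emph{level} $k$ is a power of $2^p$, and a $k$-cell is a dyadic cube of volume $1/k$. Let $k(u)$ be the largest level not exceeding $n^u$, and set $K=k(\rho+2\varepsilon)$. Split the pool into a sufficiently large fixed number of parts, each of size $N'\asymp N$.

\medskip\noindent\emph{Step 1: imputation.}
Read $\lceil n^{1/2}\rceil$ labels from a part reserved for the pilot. From these records form histogram estimates $\widehat f$ and $\widehat q$ on the $k(1/4)$-cells, which we call pilot cells. Let $\widehat\theta_{\rm imp}$ be the average of $\phi(X,\widehat q_X)$ over another part.

\medskip\noindent\emph{Step 2: sequential review.}
Obtain $\bar\phi$ from $\phi$ by replacing each $w_l$ with its average $\bar w_l$ over the pilot cell. In each pilot cell, solve \eqref{program} for $(\bar\phi,\widehat q)$. This gives $h^*$, $\lambda_\tau$ and the optimal value $\widehat\sigma$ as piecewise constant functions of $x$. Put
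\[
\widehat S=\int\widehat\sigma\widehat f,\qquad \widehat\lambda=\int\sum_\tau\lambda_\tau\widehat f .
\]
A \emph{cluster} is an $m$-tuple of records, one from each of $m$ designated parts, lying in a common $K$-cell. Give each pair of a cluster and a rule $\tau$ the weight $N'^{-m}K^{m-1}\widehat f^{\,1-m}\lambda_\tau$, and let $\Omega$ be the total weight. Draw
\[
B=\lfloor(1-\zeta_n)n\widehat\lambda/\widehat S\rfloor
\]
pairs independently, with probabilities proportional to their weights. Here $\zeta_n\to0$ slowly. Run the drawn rules on their clusters in parallel. Let $\widehat\theta_{\rm seq}$ be $\Omega$ times the average of the stopped scores $M_\tau(h^*)$, or zero if $\Omega=0$.

\medskip\noindent\emph{Step 3: correction.}
Use $o(n)$ further labels, read in the first round, to compute the bias correction $\widehat\theta_{\rm cor}$ constructed in Appendix \ref{a2}.

\medskip
The estimator is
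\[
\widehat\theta=\widehat\theta_{\rm imp}+\widehat\theta_{\rm seq}+\widehat\theta_{\rm cor},
\]
truncated at $\pm(1+\sup_{\cP}|\theta|)$. We stop and report $\widehat\theta=0$, $\widehat S=1$ if a pilot estimate is undefined or outside $[1/(2L),2L]$, if $\widehat S=0$, or if the next batch would exceed the budget.

\begin{theorem}\label{t2}
Assume (C1)--(C3). Let $m\ge2$, $1\le r\le\infty$ and $\kappa>\max(\kappa_m,2\rho/3)$. The procedure above has $r$ rounds. Uniformly over $P\in\cP$, $\widehat S-S_{m,r}(P)\to0$ in probability and
\[
nE_P\{\widehat\theta-\theta(P)\}^2\le S_{m,r}(P)^2+o(1),\qquad
\frac{n^{1/2}\{\widehat\theta-\theta(P)\}}{\widehat S}\rightsquigarrow N(0,1).
\]
\end{theorem}

Wald intervals based on $\widehat S$ are therefore uniformly valid in large samples. Together, the two theorems give
\begin{equation}\label{exact}
\mathcal R_r(P_0,\kappa)=S_{m,r}(P_0)^2\qquad\text{if }\max(\kappa_m,2\rho/3)<\kappa<\kappa_{m+1}.
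\end{equation}
The condition $\kappa>2\rho/3$ is automatic if $m\ge3$, and also if $s\ge p/12$.

\subsection{The Gain from Additional Rounds}

Let $\psi_2^\perp$ be the projection of $\psi_2$, in each argument, on the orthogonal complement of $\psi_1$. It is the second derivative of $\phi$ along the tangent space of its level set, and it vanishes exactly when that level set has zero curvature at $q$.

\begin{theorem}\label{t3}
Fix $(x,q)$ with $\psi_1\ne0$, and let $m\ge2$.
\begin{itemize}
\item[(a)] $\sigma_{m,1}^2=\|\psi_1\|^2+\|\psi_2\|^2/\{2(m-1)\}$.
\item[(b)] For every $r$, $\sigma_{m,r}^2\ge\|\psi_1\|^2+\|\psi_2^\perp\|^2/\{4(m-1)\}$.
\item[(c)] $\sigma_{m,r}=\|\psi_1\|$ if and only if
\[
\psi_2=\psi_1\otimes g+g\otimes\psi_1,
\]
where $g$ is the first influence function of $q\mapsto\log E_q\tau$ for some probability mixture $\tau$ of rules in $\cT_{m,r}$.
\item[(d)] If $\psi_2\ne0$, then $\sigma_{m,2}<\sigma_{m,1}$ for all sufficiently large $m$.
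\end{itemize}
\end{theorem}

Part (a) gives \eqref{batch}, and part (d) shows that a second round eventually helps whenever $\psi_2\neq0$. Part (c) rests on Wald's identity. A stopped sum of $\psi_1$ has mean $E\tau\cdot E\psi_1$, so the dependence of $E\tau$ on the local law can supply the second-order correction at no cost in variance. By part (b), this cannot remove curvature of the level sets.

\section{Application to Treatment Regimes}\label{s5}

\subsection{The Pool Size Needed for Efficiency}

The value $V(\delta)$ satisfies (C2) and (C3), with weights $1\{\delta(x)=a\}$. For $\gamma\ne0$, the parameter $\gamma'\beta^*$ has weight $\gamma'\Lambda^{-1}\widetilde x$, which depends on $f$. Theorem \ref{t1} applies to it because $f$ may be held fixed. For Theorem \ref{t2}, estimate $\Lambda$ from a separate part of the pool, and truncate its eigenvalues below at the bound implied by (C1). Using the estimated weight changes the target by $O(N^{-1/2})$ in $L_2$. The proof of Theorem \ref{t2} is uniform over compact sets of nonzero affine weights, so its conclusion holds for $\gamma'\beta^*$ as well.

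Define the efficiency threshold
\[
\kappa_r^*(P_0)=\inf\{\kappa>1:\mathcal R_r(P_0,\kappa)\le S_*(P_0)^2\}.
\]
Call a patient \emph{concordant} if $A=\delta(X)$, and let $\pi_\delta(x)=P_0\{A=\delta(x)\mid X=x\}$. For $0<\pi<1$, let $I_1,I_2,\dots$ be independent Bernoulli$(\pi)$ variables and put $W_j=\sum_{i\le j}(\pi-I_i)$, with $W_0=0$. Define
\begin{equation}\label{U}
U_{m,r}(\pi)=\max_\tau E\sum_{j=0}^{\tau-1}(W_j-1+\pi),\qquad
m_r(\pi)=\min\{m:U_{m,r}(\pi)\ge0\},
\end{equation}
where the maximum is over $r$-stage rules for $I_1,\dots,I_m$.

\begin{theorem}\label{t4}
Assume (C1), and let $P_0\in\cP$.
\begin{itemize}
\item[(a)] For $\theta=V(\delta)$, one round has threshold $\kappa_1^*=\rho$. For $2\le r\le\infty$,
\[
\kappa_r^*=\rho-\frac{\rho-1}{m^*},\qquad m^*=\operatorname*{ess\,sup}_x\,m_r\{\pi_\delta(x)\},
\]
and $3\le m^*\le\bar m$ for a finite $\bar m$ that depends only on $L$.
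\item[(b)] We have $m_2(1/2)=10$ and $m_\infty(1/2)=6$. If $\pi\ge3/4$ and $r\ge2$, then $m_r(\pi)=3$.
\item[(c)] For $\theta=\gamma'\beta^*$, the threshold is $\kappa_r^*=\rho$ for every $r$, although $S_{m,2}(P_0)<S_{m,1}(P_0)$ for all large $m$.
\end{itemize}
\end{theorem}

The exponent in (a) depends on the size of the propensity score as well as on its smoothness. The condition $U_{m,r}(\pi)\ge0$ means that some mixture of rules makes $\pi E_\pi\tau$, the expected number of concordant patients found in a cluster, stationary in $\pi$. Reading until the first concordant patient makes this number constant, but it needs unbounded clusters. Stationarity at one point is enough, because terms of order three and higher can be corrected with $o(n)$ labels.

\subsection{Numerical Illustration}

Table \ref{tab} gives the thresholds for Lipschitz nuisance functions of eight covariates, so that $\rho=2$. In its second row the efficient design is simple. The reviewer opens one chart from a triple of similar patients. If that patient is not concordant, the other two charts are opened with a suitable probability.

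\begin{table}[ht]
\centering
\caption{Threshold pool size $n^{\kappa_r^*}$ for $p=8$ and $s=1$.}\label{tab}
\medskip
\begin{tabular}{lccc}
\hline\hline
Target & One round & Two rounds & Sequential\\
\hline
$V(\delta)$, with $\pi_\delta\equiv1/2$ & $n^2$ & $n^{19/10}$ & $n^{11/6}$\\
$V(\delta)$, with $\pi_\delta\ge3/4$ & $n^2$ & $n^{5/3}$ & $n^{5/3}$\\
$\gamma'\beta^*$ & $n^2$ & $n^2$ & $n^2$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{s6}

We have determined the efficiency bound for chart review with any number of rounds when the nuisance functions are too rough for first-order theory. Sequential review reaches the classical bound for the value of a regime with polynomially fewer unlabeled records than a single round needs. It cannot do so for a treatment contrast, whose level sets are curved.

Formula \eqref{exact} does not cover the transition points $\kappa=\kappa_m$. It also omits the interval $\kappa_2<\kappa\le2\rho/3$, which is nonempty only when $s<p/12$. There we prove only the lower bound. Neither gap affects Theorem \ref{t4}.

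We assumed a discrete outcome, known smoothness, and a covariate density twice as smooth as the label probabilities. The last assumption controls the selection bias that arises because clusters favor places of high density. We do not claim the same bound without it. The results are asymptotic, and the correction in Step 3 was designed for the proof. Its behavior at practical sample sizes has not been studied.

\appendix

\section{Proof of Theorem 1.}

Write $(f,q)$ for the components of $P_0$. All laws below have covariate density $f$. We use the van Trees inequality (Gill and Levit 1995) in the following form. Suppose that the data take finitely many values, with positive probabilities that are smooth in $t$ and have Fisher information $I(t)$. Let $t$ have a smooth prior density on a compact interval, vanishing at the endpoints and having Fisher information $I_0$. Then, for smooth $\vartheta$,
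\begin{equation}\label{vt}
E\{\widehat\theta-\vartheta(t)\}^2\ge\frac{\{E\vartheta'(t)\}^2}{EI(t)+I_0}.
\end{equation}

\emph{A smooth field of directions.}
Fix $0<D<S_{m,r}(P_0)$. Partition $[0,1]^p$ into small dyadic cubes. On each cube, take the maximizer in \eqref{program} for the averaged weights and the value of $q$ at the center. Multiply it by a constant slightly below one and by a smooth cutoff that vanishes near the boundary of the cube. The averaged weights converge in $L_1$ as the partition is refined, and $I_{m,r}$ is continuous. We can therefore obtain an infinitely differentiable field $h_x=(v_x,\Sigma_x)$ with
\begin{equation}\label{field}
I_{m,r}(h_x;q_x)\le1\ \text{ for all }x,\qquad \int\partial_{h_x}\phi(x,q_x)f(x)\,dx\ge D.
\end{equation}

\emph{The prior.}
Let $a_n=n^{-1/4}\log n$ and $b_n=(a_n\log n)^{1/s}$, so that $b_n^p=n^{-\rho+o(1)}$. Fix a large integer $J$. For $j=1,\dots,J$, let grid $j$ consist of the cubes of side $b_n$ shifted by $b_n(j/J)(1,\dots,1)$. For each cube $G$, let $\chi_G$ be a rescaled copy of a fixed smooth function with values in $[0,1]$. We take it to be supported in $G$ and equal to one at points of $G$ at distance at least $b_n/(2J)$ from the boundary.

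Let $\xi_G\in\mathbb V$ be independent vectors with independent random signs as coordinates in an orthonormal basis of $\mathbb V$. Put
\[
\Xi(x)=J^{-1/2}\sum_{j=1}^J\sum_{G\text{ in grid }j}\chi_G(x)\xi_G.
\]
Then $E\{\Xi(x)\Xi(y)'\}=R(x,y)P_{\mathbb V}$, where $P_{\mathbb V}$ is the orthogonal projection on $\mathbb V$ and $0\le R\le1$. A point is at distance less than $b_n/(2J)$ from a cube boundary in at most $p$ of the grids. Hence
\begin{equation}\label{R}
\Big|R(x,y)-\frac1J\sum_{j=1}^J1\{x,y\text{ share a cube of grid }j\}\Big|\le\frac{2p}J.
\end{equation}
Below, $o(1)$ terms refer to fixed $J$, and constants in $O(1/J)$ do not depend on $J$.

Independently of $\Xi$, draw $t$ from the squared cosine density on $|t|\le n^{-1/2}\log n$. It has $I_0=o(n)$, and $|t|/a_n^2\le1/\log n$. Define
\[
q_x^t=q_x+a_n\Xi(x)+t\Big\{v_x+\frac{\Sigma_x\Xi(x)}{2a_n}\Big\}.
\]
The perturbation has $C^s$ norm $O(1/\log n)$. The inequalities in (C1) are strict, so the resulting law $P^{t,\Xi}$ lies in $\cP(P_0,\eta)$ for large $n$.

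\emph{The target.}
Let $\vartheta(t)=E_\Xi\,\theta(P^{t,\Xi})$. Values of $\Xi$ at points more than $b_n$ apart in some coordinate are independent. Thus
\begin{equation}\label{conc}
\sup_t\Var_\Xi\theta(P^{t,\Xi})=O(b_n^p)=o(1/n).
\end{equation}
Also $D\phi(x,q_x^t)=D\phi(x,q_x)+a_nD^2\phi(x,q_x)[\Xi(x),\cdot]+O(a_n^2+|t|/a_n)$. Apply this to $v_x+\Sigma_x\Xi(x)/(2a_n)$ and take expectations. Since $R(x,x)=1+O(1/J)$, \eqref{field} gives
\begin{equation}\label{slope}
\vartheta'(t)\ge D-O(1/J)-o(1)\quad\text{uniformly in }t.
\end{equation}

\emph{Components of the pool.}
Join two records if they share a cube in some grid. The expected number of connected sets of $j$ records is
\[
O(N^jb_n^{p(j-1)})=n^{j\kappa-(j-1)\rho+o(1)}.
\]
The exponent is below one for $j=m+1$, because $\kappa<\kappa_{m+1}$. It is negative for large $j$, because $\kappa<\rho$. With probability tending to one, therefore, all components have size at most a fixed $m'$, and at most $n^{1-c}$ have size above $m$, for some $c>0$.

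Condition on covariates with this property and on the external randomization. These are independent of $(t,\Xi)$. The design is now deterministic, and its pilot batch is fixed. Call a component \emph{regular} if it has at most $m$ records and none is in the pilot batch. Only $o(n)$ components are not regular.

\emph{The score.}
Given $t$, and with $\Xi$ integrated out, the label vectors of different components are independent. If $\cS$ is the set of records read, the probability of the observed data is
\[
\prod_{\cC}E_\Xi\prod_{i\in\cS\cap\cC}q^t_{X_i}(Z_i),
\]
where $\cC$ ranges over components. Let $\dot\ell_\cC$ be the derivative in $t$ of the logarithm of the factor for $\cC$.

Reveal the labels one at a time. Each step changes one $\dot\ell_\cC$, determined by the past, by the score of a conditional probability. This change is a martingale difference. The variables $\dot\ell_\cC$ are therefore orthogonal, and $I(t)=\sum_\cC E\dot\ell_\cC^2$.

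Differentiate the product and use the first two moments of $\Xi$. The errors are $O(a_n+|t|/a_n^2)$, and we find, uniformly in $t$, $\cC$ and the labels,
\begin{equation}\label{compscore}
\dot\ell_\cC=\sum_{i\in\cS\cap\cC}\frac{v(Z_i)}{q(Z_i)}
+\sum_{\substack{i,l\in\cS\cap\cC\\i<l}}R(X_i,X_l)\frac{\Sigma(Z_i,Z_l)}{q(Z_i)q(Z_l)}+o(1).
\end{equation}
Here $q$ and $h=(v,\Sigma)$ are evaluated at any one point of $\cC$, which is allowed by uniform continuity. In particular $\dot\ell_\cC$ is bounded, so the components that are not regular contribute $o(n)$ to $I(t)$.

\emph{Information in a regular component.}
Fix a regular $\cC$ and condition on all labels outside it. The design then either never enters $\cC$ or always reads at least one of its labels. In the first case $\dot\ell_\cC=0$, so consider the second. The law of the labels in $\cC$ has density $1+o(1)$, uniformly, with respect to independent sampling from $q$. Write $E_q$ for expectation under the latter law.

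Each grid partitions $\cC$ into blocks. For a block $\cB$, let $M_\cB$ be the statistic $M(h)$ computed from the labels read in $\cB$. By \eqref{R} and \eqref{compscore},
\[
\dot\ell_\cC=\frac1J\sum_{j=1}^J\ \sum_{\cB\text{ in grid }j}M_\cB+O(1/J)+o(1).
\]
For a fixed grid, the $M_\cB$ are orthogonal under $E_q$, by the martingale argument above. Now condition also on the labels outside one block $\cB$. The labels in $\cB$, in the order in which they are read, are independent with law $q$. The number read is either identically zero or a rule in $\cT_{m,r}$. So \eqref{field} gives $E_qM_\cB^2\le E_q|\cS\cap\cB|$.

Sum over blocks, apply Jensen's inequality to the average over grids, and use $|\cS\cap\cC|\ge1$ to absorb the errors. This yields
\[
E\dot\ell_\cC^2\le\{1+O(1/J)+o(1)\}E|\cS\cap\cC|,
\]
first conditionally on the outside labels and then unconditionally. Since $|\cS|\le n$, we have $I(t)\le n\{1+O(1/J)+o(1)\}$.

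Insert this and \eqref{slope} in \eqref{vt}, average over the covariates and the randomization, and use \eqref{conc}. The lower limit of $n$ times the Bayes risk for $\theta(P^{t,\Xi})$ is at least $D^2-O(1/J)$. Letting $J\to\infty$ and then $D\uparrow S_{m,r}(P_0)$ completes the proof. \qed

\section{Proof of Theorem 2.}\label{a2}

All bounds are uniform over $\cP$, and $c$ denotes a positive constant that may change. Bernstein's inequality and (C1) give
\[
\|\widehat f-f\|_\infty+\|\widehat q-q\|_\infty\le n^{-c}
\]
with probability $1-o(1/n)$. As $\widehat\theta$ is bounded, we may condition on a pilot sample with this property. We have $\max_l\|w_l-\bar w_l\|_1\to0$, so $\widehat S=S_{m,r}(P)+o(1)$. Taking $\Sigma=0$ in \eqref{program} shows that $S_{m,r}\ge S_*$, so $\widehat S$ is bounded away from zero by (C3). The functions $h^*$ and $\lambda_\tau$ are bounded, and \eqref{kkt} gives $\widehat S/m\le\widehat\lambda\le\widehat S$. Since $\kappa<\rho$, the first inequality in \eqref{eps} also implies
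\begin{equation}\label{pairs}
2\kappa>1+\rho+2\varepsilon.
\end{equation}

\subsection{Two Lemmas}

Write $x\sim_ky$ if $x$ and $y$ lie in the same $k$-cell. For levels $k_2\ge\dots\ge k_d$, define
\[
\Gamma(y_1,\dots,y_d)=\prod_{i=2}^dk_i1\{y_i\sim_{k_i}y_1\},
\]
with $\Gamma=1$ if $d=1$.

\begin{lemma}\label{l1}
Take $d$ independent samples, each of $N'$ i.i.d.\ records whose locations have a bounded density. If a function of $d$ records is $O(\Gamma)$, its average over all tuples with one record from each sample has variance
\[
O\Big\{N^{-1}\prod_{i=2}^d(1+k_i/N)\Big\}.
\]
\end{lemma}

\begin{proof}
Let $I\subseteq\{1,\dots,d\}$ be nonempty, with least element $i_0$. The partitions are nested, so the conditional mean of $\Gamma$ given the coordinates in $I$ is at most a constant times $\prod_{i\in I\setminus\{i_0\}}k_i1\{y_i\sim_{k_i}y_{i_0}\}$. Its second moment is $O(\prod_{i\in I\setminus\{i_0\}}k_i)$. The fraction of pairs of tuples that agree exactly on $I$ is at most $N'^{-|I|}$. Sum over $I$.
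\end{proof}

Define the residual functions
\[
e_f=f-\widehat f,\qquad e_z(x)=f(x)\{q_x(z)-\widehat q_x(z)\}\quad(z\in\cZ),
\]
and let $e=(e_z)_{z\in\cZ}$. An operator is \emph{local of level $k$} if it has a known kernel that is $O(k1\{x\sim_ky\})$. The identity is local of level $\infty$.

Call a quantity \emph{cheap} if it can be estimated with mean squared error $o(1/n)$ from one batch of $o(n)$ labels. Finite sums of cheap quantities are cheap, and so is any quantity that is $o(n^{-1/2})$.

\begin{lemma}\label{l2}
Let $w$ be known and bounded. Let $e^{(1)},\dots,e^{(d)}$ be residual functions, and let $\mathsf K_i$ be local of level $k_i$, where $k_1\ge\dots\ge k_d$. The integral $\int w\prod_i\mathsf K_ie^{(i)}$ is cheap in each of the following cases.
\begin{itemize}
\item[(a)] $d\le2$, $\|w\|_1\le\eta_n$ for a known sequence $\eta_n\to0$, and $k_2\lesssim N^2n^{-1-c}$ if $d=2$.
\item[(b)] $d=2$, $\mathsf K_1$ is the identity, $e^{(2)}=e_f$ and $k_2\lesssim Nn^{-c}$.
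\item[(c)] $d\ge3$, $k_d\gtrsim n$ and $k_2k_3\lesssim N^2n^{-c}$.
\end{itemize}
\end{lemma}

\begin{proof}
For each factor, turn a separate part of the pool into a sample of locations with bounded marks $T$. For $e_z$, the location is $X$ and the mark is $1\{Z=z\}-\widehat q_X(z)$. For $e_f$, toss a fair coin. On heads use the location $X$ with mark $2$. On tails use a uniform location $y$ with mark $-2\widehat f(y)$. In both cases the location density times the conditional mean of the mark equals the residual function. That conditional mean is $O(n^{-c})$, and a mark costs at most one label.

Let $G(y)=\int w(x)\prod_i\mathsf K_i(x,y_i)\,dx$, with a point mass as the kernel of the identity. Then $|G|\lesssim\Gamma$ and $\|G\|_1\lesssim\|w\|_1$. The average $\mathbb U$ of $G\prod_iT_i$ over all tuples is unbiased for the integral. In case (c) the assumptions imply $k_3\lesssim Nn^{-c/2}$ and $k_2\lesssim N^2n^{-1-c}$. Lemma \ref{l1} therefore gives $\Var\mathbb U=o(1/n)$ in cases (a) and (c). In those cases it remains to approximate $\mathbb U$ with few labels.

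(a) Let $\overline\Gamma$ and $\overline{|G|}$ be the averages of $\Gamma$ and $|G|$ over all tuples. Draw a tuple with probability proportional to $\Gamma$ and return $\overline\Gamma(G/\Gamma)\prod_iT_i$. Return zero if $\overline\Gamma=0$. Given the samples, the result has mean $\mathbb U$ and second moment $O(\overline\Gamma\,\overline{|G|})$. By Lemma \ref{l1} and the Cauchy--Schwarz inequality, this has expectation $O(\eta_n')$, where $\eta_n'=\eta_n+n^{-1/2}$. The average of $\lceil n\sqrt{\eta_n'}\rceil$ independent draws has the required accuracy.

(b) The function $\widetilde e(x)=N'^{-1}\sum_j\mathsf K_2(x,y_j)T_j$, formed from the sample for $e_f$, costs no labels. It is unbiased for $\mathsf K_2e_f(x)$, and $E\widetilde e(x)^2=O(n^{-c})$. Average $w(y)\widetilde e(y)T$ over $\lceil n/\log n\rceil$ records of the other sample. The conditional variance given $\widetilde e$ has expectation $o(1/n)$. The conditional mean $\int w\widetilde e\,e^{(1)}$ is an unbiased average of $N'$ bounded independent terms.

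(c) For a $k_3$-cell $D$, let $\cA_D$ be the set of pairs from the first two samples that share a $k_2$-cell inside $D$. Let $\cB_D$ be the set of tuples from samples $3,\dots,d$ whose member from sample $i$ lies in the $k_i$-cell containing $D$. The tuples with $\Gamma>0$ form the disjoint union of the sets $\cA_D\times\cB_D$. Put
\[
a=\frac{N'^2}{k_2k_3},\qquad b=\prod_{i\ge3}\frac{N'}{k_i}.
\]
Both are at least $n^c$ for large $n$. The sets $\cA_D$ and $\cB_D$ are independent, and counting coincident indices gives
\[
E|\cA_D|\lesssim a,\quad E|\cA_D|^2\lesssim a^2+a(1+N'/k_2)\lesssim a^2,\quad
E|\cB_D|\lesssim b,\quad E|\cB_D|^2\lesssim b^2.
\]
Let $\mu=\lceil\log n\rceil$. Draw $D$ uniformly. Then draw $\mu$ elements from $\cA_D$ and $\mu$ from $\cB_D$, uniformly with replacement. Let $\Upsilon$ be $k_3N'^{-d}|\cA_D||\cB_D|$ times the average of $G\prod_iT_i$ over the $\mu^2$ combined tuples, or zero if either set is empty. This costs at most $d\mu$ labels, and its mean given the samples is $\mathbb U$.

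Given the locations, the marks are independent. If two tuples differ, some mark occurs exactly once in their product, so the product of their marks has conditional mean $O(n^{-c})$. Counting the pairs of tuples that coincide, we obtain
\[
E(\Upsilon^2\mid D,\text{locations})\lesssim
\Big(\frac{|\cA_D||\cB_D|}{ab}\Big)^2
\Big\{n^{-c}+\Big(\frac1\mu+\frac1{|\cA_D|}\Big)\Big(\frac1\mu+\frac1{|\cB_D|}\Big)\Big\}
\]
when both sets are nonempty. Thus $E\Upsilon^2\lesssim\mu^{-2}$. The average of $\lceil n\mu^{-3/2}\rceil$ independent draws uses $O(n\mu^{-1/2})$ labels. Its mean squared distance from $\mathbb U$ is $O(n^{-1}\mu^{-1/2})$.
\end{proof}

\subsection{The Sequential Term}

We first ignore the budget and the truncation. For a bounded function $T$ of a cluster and a rule, let $\mathbb U[T]$ be its sum over all pairs in Step 2, with the weights given there. In particular $\Omega=\mathbb U[1]$. By Lemma \ref{l1} and \eqref{eps},
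\begin{equation}\label{moments}
\Var\mathbb U[T]=O(n^{-1-c}),\qquad
E\mathbb U[T]=\int\widehat f\sum_\tau\lambda_\tau E_{\widehat q}T+O(n^{-c}).
\end{equation}
Write $M=M_\tau(h^*)$. By \eqref{kkt}, the integral equals $\widehat\lambda$, $\widehat S$, $\widehat S$ and $0$ for $T=1$, $\tau$, $M^2$ and $M$, respectively.

Condition on the whole pool, including its unread labels. Then $\widehat\theta_{\rm seq}$ is an average of $B$ i.i.d.\ variables of size $O(\Omega)$. Its mean is $\mathbb U[M]$, and its variance is
\[
B^{-1}\big(\mathbb U[1]\,\mathbb U[M^2]-\mathbb U[M]^2\big).
\]
By \eqref{moments} and the choice of $B$, $n$ times this variance differs from $\widehat S^2$ by $o(1)$ in $L_1$. Together with the Berry--Esseen theorem, this gives
\begin{equation}\label{clt}
nE(\widehat\theta_{\rm seq}-\mathbb U[M])^2=\widehat S^2+o(1),\qquad
\frac{n^{1/2}(\widehat\theta_{\rm seq}-\mathbb U[M])}{\widehat S}\rightsquigarrow N(0,1).
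\end{equation}
Both $\mathbb U[M]$ and $\widehat\theta_{\rm imp}$ have variance $o(1/n)$. We next show that the remaining bias
\[
\Delta=\theta-E\widehat\theta_{\rm imp}-E\mathbb U[M]
\]
is cheap. The resulting estimate of $\Delta$ is $\widehat\theta_{\rm cor}$.

\subsection{The Bias Correction}

Let $H$ denote averaging over $K$-cells. Given that a cluster lies in a particular cell, its labels are independent with law $H(fq)/Hf$. With $F$ as in \eqref{F} on each pilot cell,
\begin{align*}
\theta&=\int(\widehat f+e_f)\,\phi\Big(x,\widehat q+\frac e{\widehat f+e_f}\Big),\\
E\mathbb U[M]&=\int\widehat f^{\,1-m}(\widehat f+He_f)^m\,F\Big(\widehat q+\frac{He}{\widehat f+He_f}\Big).
\end{align*}
The residuals are $O(n^{-c})$. Expand the two integrands in $(e_f,e)$ and $(He_f,He)$ to a fixed order so high that the remainders are $o(n^{-1/2})$. Recall that $F(\widehat q)=0$ and that the first two derivatives of $F$ equal those of $\bar\phi$, which are constant on pilot cells. With all derivatives evaluated at $\widehat q$,
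\begin{align}
\Delta={}&\int(D\phi-D\bar\phi)[e]+\int\frac{(D^2\phi-D^2\bar\phi)[e,e]}{2\widehat f}
+\int\frac{D^2\bar\phi[e-He,e-He]}{2\widehat f}\notag\\
&-(m-1)\int\frac{He_f\,D\bar\phi[He]}{\widehat f}+\Delta_3+o(n^{-1/2}).\label{bias}
\end{align}
Here $\Delta_3$ is a bounded number of integrals of the form $\int w\prod_{i\le d}e^{(i)}$ or $\int w\prod_{i\le d}He^{(i)}$, with $d\ge3$ and known bounded $w$.

Let $\Pi_k$ be the orthogonal projection in $L_2(dx)$ on functions that are polynomials of degree at most $\lceil2s\rceil$ on each $k$-cell. It is local of level $k$, and so is $H\Pi_k$ for $k\le K$. The pilot estimates are constant on pilot cells. For $k\ge k(1/4)$, Taylor's theorem therefore gives
\begin{equation}\label{approx}
\|(I-\Pi_k)e_z\|_\infty\lesssim k^{-1/(4\rho)},\qquad
\|(I-\Pi_k)e_f\|_\infty\lesssim k^{-1/(2\rho)}.
\end{equation}
The kernel of $\Pi_k$ has gradient $O(k^{1+1/p})$ within a cell. Hence, for $k\le K$,
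\begin{equation}\label{small}
(K/k)^{1/p}(I-H)\Pi_k\ \text{ is local of level }k.
\end{equation}

\emph{The first three terms of \eqref{bias}.}
The first is cheap by Lemma \ref{l2}(a), because its coefficients tend to zero in $L_1$. The second and third are sums of bilinear forms $\mathcal E(e_z,e_{z'})$ that are bounded for the supremum norm. Let $\Pi=\Pi_{k(\rho+\varepsilon)}$. By \eqref{approx},
\[
\mathcal E(e_z,e_{z'})=\mathcal E(\Pi e_z,e_{z'})+\mathcal E(e_z,\Pi e_{z'})-\mathcal E(\Pi e_z,\Pi e_{z'})+o(n^{-1/2}).
\]
The level of $\Pi$ meets the condition of Lemma \ref{l2}(a), by \eqref{pairs}. In the second term of \eqref{bias} the coefficients again tend to zero in $L_1$. In the third, $\mathcal E(\Pi a,b)=\int\bar w\,\{(I-H)\Pi a\}\,b$ with $\bar w$ constant on pilot cells, and \eqref{small} supplies a factor $O(n^{-\varepsilon/p})$. Both terms are thus cheap.

\emph{The fourth term.}
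Let $\Pi_0=\Pi_{k(\kappa-\varepsilon)}$. For $\bar w$ constant on pilot cells,
\begin{align*}
\int\bar w\,He_f\,He_z={}&\int\bar w\,(H\Pi_0e_f)\,e_z-\int\bar w\,\{(I-\Pi_0)e_f\}\{(I-H)\Pi_0e_z\}\\
&+\int\bar w\,\{(I-\Pi_0)e_f\}\{H(I-\Pi_0)e_z\}.
\end{align*}
We used the fact that $\bar w\,\Pi_0e_z$ is in the range of $\Pi_0$. The first integral on the right is cheap by Lemma \ref{l2}(b). The second is cheap by \eqref{small} and Lemma \ref{l2}(a). The third is $O\{n^{-3(\kappa-\varepsilon)/(4\rho)}\}=o(n^{-1/2})$, by \eqref{approx} and \eqref{eps}.

\emph{The terms in $\Delta_3$.}
Put $u_t=1+t\varepsilon$ for $t\ge0$ and $u_{-1}=0$. Let $t^*$ be the first index with $u_{t^*}>\rho$. Write $I=\sum_{t=0}^{t^*+1}\mathsf D_t$, where
\[
\mathsf D_0=\Pi_{k(u_0)},\qquad
\mathsf D_t=\Pi_{k(u_t)}-\Pi_{k(u_{t-1})}\ \ (1\le t\le t^*),\qquad
\mathsf D_{t^*+1}=I-\Pi_{k(u_{t^*})}.
\]
Decompose every residual in this way. This produces a bounded number of integrals. In each, order the indices as $t_1\ge\dots\ge t_d$. By \eqref{approx}, with or without $H$, the integral is
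\[
O\big\{n^{-(2u_{t_2-1}+u_{t_3-1})/(4\rho)}\big\}.
\]
It is $o(n^{-1/2})$ unless $2u_{t_2-1}+u_{t_3-1}\le2\rho$, so suppose that this inequality holds. Then $t_2\le t^*$. If $t_3=0$, \eqref{pairs} gives $u_{t_2}+u_{t_3}\le\rho+\varepsilon+1<2\kappa$. If $t_3\ge1$, \eqref{eps} gives
\[
u_{t_2}+u_{t_3}\le\tfrac23(2u_{t_2-1}+u_{t_3-1})+2\varepsilon\le\tfrac43\rho+2\varepsilon<2\kappa.
\]
Expanding each $\mathsf D_t$ into its terms can only lower the second and third largest levels. Lemma \ref{l2}(c) therefore applies to every resulting integral. Hence $\Delta$ is cheap.

\subsection{The Budget}

Choose $\zeta_n\to0$, with $\zeta_n\ge1/\log n$, so that the pilot and the correction together use at most $\zeta_nn/2$ labels. Given the pool, a draw in Step 2 has expected cost at most $\mathbb U[\tau]/\mathbb U[1]$. By \eqref{moments} and Chebyshev's inequality, this ratio is $\widehat S/\widehat\lambda+O(\log^{-2}n)$ with probability $1-o(1/n)$. Hoeffding's inequality then shows that Step 2 uses more than $(1-\zeta_n/2)n$ labels with probability $o(1/n)$.

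Stopping on this event changes the mean squared error by $o(1/n)$. The truncation cannot increase the error, and it is inactive with probability tending to one. The theorem now follows from \eqref{clt}. \qed

\section{Proof of Theorem 3.}

Write $h_1=v/q$ and $h_2=\Sigma/(q\otimes q)$, so that $\partial_h\phi=\langle\psi_1,h_1\rangle+\frac12\langle\psi_2,h_2\rangle$. Orthogonality of martingale increments gives
\begin{equation}\label{incr}
EM_\tau(h)^2=E\sum_{j=0}^{\tau-1}\Big\|h_1+\sum_{i\le j}h_2(Z_i,\cdot)\Big\|^2.
\end{equation}

(a) One-stage rules are constant, so $I_{m,1}(h)=\|h_1\|^2+(m-1)\|h_2\|^2/2$. The Cauchy--Schwarz inequality gives the formula. It also shows that the unique maximizer has $(h_1,h_2)$ equal to a positive multiple of $(\psi_1,\psi_2/(m-1))$.

(b) Take $h_1=a\psi_1$ and $h_2=b\psi_2^\perp$. Let $G_j=\sum_{i\le j}\psi_2^\perp(Z_i,\cdot)$, which is orthogonal to $\psi_1$. For $1\le j\le m-1$,
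\[
E\big(1\{\tau>j\}\|G_j\|^2\big)\le E\|G_{j\wedge\tau}\|^2\le\|\psi_2^\perp\|^2E\tau.
\]
By \eqref{incr}, $I_{m,r}(h)\le a^2\|\psi_1\|^2+(m-1)b^2\|\psi_2^\perp\|^2$. Also $\partial_h\phi=a\|\psi_1\|^2+b\|\psi_2^\perp\|^2/2$. Optimize over $a$ and $b$.

(c) The direction with $h_1=\psi_1/\|\psi_1\|$ and $h_2=0$ has value $\|\psi_1\|$, and it makes every constraint in \eqref{program} active. It is therefore optimal exactly when some weights $\lambda_\tau\ge0$ make the first two derivatives of \eqref{F} agree with those of $\phi$. By Wald's identity,
\[
F(q')=\Big(\sum_\tau\lambda_\tau E_{q'}\tau\Big)\frac{E_{q'}\psi_1(Z)}{\|\psi_1\|}.
\]
The last factor is affine in $q'$ and vanishes at $q$. The first derivatives agree exactly when $\sum_\tau\lambda_\tau E_q\tau=\|\psi_1\|$, which only fixes the scale of the weights. The second influence function of $F$ is then $\psi_1\otimes g+g\otimes\psi_1$, where $g$ is the first influence function of $\log\sum_\tau\lambda_\tau E_q\tau$.

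(d) Now let $G_j=\sum_{i\le j}\psi_2(Z_i,\cdot)$. By the central limit theorem, for some $j$ there is a history $z_1,\dots,z_j$ with
\[
\langle\psi_1,G_j\rangle\le0,\qquad\|G_j\|^2<j\|\psi_2\|^2/2.
\]
If the inner product has zero variance, the first condition holds identically. Let $m>j$, and let $(a\psi_1,b\psi_2)$ be the maximizer in (a), for which $EM_m^2=m$. Given this history,
\[
E(M_m^2-M_j^2\mid z_1,\dots,z_j)=(m-j)\Big\{\|a\psi_1+bG_j\|^2+\frac{m-j-1}2b^2\|\psi_2\|^2\Big\}<m-j.
\]
The two-stage rule that stops at this history, and otherwise reads all $m$ labels, thus has $EM_\tau^2>E\tau$. So the unique maximizer for $r=1$ lies outside the smaller compact feasible set for $r=2$. \qed

\section{Proof of Theorem 4.}

For $\kappa\ge\rho$, Theorem \ref{t2} applies with every $m$. By Theorem \ref{t3}(a), $\mathcal R_r\le\inf_mS_{m,1}^2=S_*^2$. Hence $\kappa_r^*\le\rho$ for both targets.

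(a) Fix $x$ and $a=\delta(x)$. Put $I=1\{A=a\}$ and $\pi=\pi_\delta(x)$. Differentiating the ratio $\phi=E_q(IY)/E_qI$ gives
\begin{equation}\label{arm}
\psi_1=\frac{I\{Y-Q(x,a)\}}\pi,\qquad\psi_2=\psi_1\otimes g+g\otimes\psi_1,\qquad g=\frac{\pi-I}\pi.
\end{equation}
Both $\psi_1$ and $\psi_2$ are nonzero. So $S_{m,1}>S_*$ for every $m$, and Theorem \ref{t1} gives $\kappa_1^*=\rho$.

We claim that $\sigma_{m,r}=\|\psi_1\|$ if and only if $U_{m,r}(\pi)\ge0$. Let $g_\tau$ be the influence function of $\log E_q\tau$ for a mixture $\tau$. Since $\psi_1\ne0$, Theorem \ref{t3}(c) says that equality holds exactly when $g_\tau=g$ for some mixture. Differentiating $E_q\tau=\sum_{j\ge0}P_q(\tau>j)$ along the score $\pi-I$ gives
\[
E\tau\,\langle g_\tau,\pi-I\rangle=E\sum_{j=0}^{\tau-1}W_j.
\]
Also $\langle g,\pi-I\rangle=1-\pi$.

If $g_\tau=g$, the expected payoff in \eqref{U} is therefore zero. The rule may depend on outcomes. However, these can be generated from pairs $\{Y_i(0),Y_i(1)\}$ drawn independently of the treatments. Given the pairs, each rule in the mixture is an $r$-stage rule for the $I_i$. Hence $U_{m,r}(\pi)\ge0$.

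Conversely, suppose that $U_{m,r}(\pi)\ge0$. Mix an optimal rule with the rule $\tau=1$, whose payoff is $\pi-1<0$, so that the expected payoff is zero. The mixture depends only on the $I_i$, so $g_\tau$ is a multiple of $g$. The two inner products above are equal, so $g_\tau=g$. This proves the claim.

Next, $U_{2,r}(\pi)\le(1-\pi)\{-1+(2\pi-1)_+\}<0$, so $m^*\ge3$. By (C1), $1/L\le\pi\le1-1/L$. Consider the two-stage rule that reads $j=\lceil L\rceil$ labels and reads all the rest only if $I_1=\dots=I_j=0$. That event has probability at least $L^{-j}$, and on it $W_j-1+\pi\ge1/L$. As $W$ is a martingale, the expected payoff is at least $-j+(m-j)L^{-j-1}$. This is nonnegative once $m$ exceeds a constant depending on $L$.

The function $U_{m,r}$ is nondecreasing in $m$. So $S_{m,r}=S_*$ exactly when $m\ge m^*$. If $\kappa>\kappa_{m^*}$, then $\kappa>\kappa_3>2\rho/3$, and Theorem \ref{t2} gives $\mathcal R_r\le S_*^2$. If $\kappa<\kappa_{m^*}$, Theorem \ref{t1} with $m=m^*-1$ gives $\mathcal R_r>S_*^2$.

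(b) For $m=3$, the rule that reads the other two labels when $I_1=0$ has expected payoff $(1-\pi)(4\pi-3)$. This proves the statement for $\pi\ge3/4$.

Let $\pi=1/2$, so that $2W_j$ is a simple random walk. The conditional payoff of a second stage is linear in its size. Hence
\[
2U_{m,2}(1/2)=\max_{1\le j\le m}\{-j+(m-j)E(2W_j-1)_+\}.
\]
The expectations for $j=1,2,3,4$ are $0,1/4,1/4,7/16$, and in general they are at most $\sqrt j/2$. For $m=9$ every term is negative. For $m=10$ the term with $j=2$ is zero. Thus $m_2(1/2)=10$.

For unrestricted rules, use backward induction. Set $v_0=0$ and
\[
v_j(y)=\big[\,y-1+\{v_{j-1}(y+1)+v_{j-1}(y-1)\}/2\,\big]_+ .
\]
Then $2U_{m,\infty}(1/2)=-1+\{v_{m-1}(1)+v_{m-1}(-1)\}/2$. For $j\le5$ we find $v_j(y)=0$ when $y\le0$, and the other values needed are
\[
\begin{array}{c|ccccc}
 &y=1&y=2&y=3&y=4&y=5\\\hline
v_1&0&1&2&3&4\\
v_2&1/2&2&4&6&\\
v_3&1&13/4&6&&\\
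v_4&13/8&9/2&&&\\
v_5&9/4&&&&
\end{array}
\]
So $U_{5,\infty}(1/2)=-3/32$ and $U_{6,\infty}(1/2)=1/16$, which gives $m_\infty(1/2)=6$.

(c) The weight $\gamma'\Lambda^{-1}\widetilde x$ is nonzero almost everywhere, so it suffices to study the contrast at a fixed $x$. Let $\psi^{(a)}$ be the first influence function in \eqref{arm} for treatment $a$. Put $\pi=P_0(A=1\mid X=x)$ and $u=A-\pi$. The contrast has
\[
\psi_1=\psi^{(1)}-\psi^{(0)},\qquad
\psi_2=-(u\otimes b+b\otimes u),\qquad
b=\frac{\psi^{(1)}}\pi+\frac{\psi^{(0)}}{1-\pi}.
\]
The function $u$ is nonzero and orthogonal to $\psi_1$ and $b$. The functions $\psi^{(1)}$ and $\psi^{(0)}$ are nonzero with disjoint supports, so $b$ is not a multiple of $\psi_1$. Hence $\psi_2^\perp\ne0$. Theorem \ref{t3}(b) gives $S_{m,r}>S_*$ for all $m$ and $r$, and Theorem \ref{t1} gives $\kappa_r^*=\rho$.

Finally, $\sigma_{m,2}\le\sigma_{m,1}$ everywhere. By Theorem \ref{t3}(d), for all large $m$ the inequality is strict on a set of positive measure. \qed

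\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726, revised 2026.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Backurs, A., Blum, A. and Gupta, N. (2020). Active local learning. \emph{Conference on Learning Theory}. arXiv:2008.13374.

Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Annals of Statistics} 23, 11--29.

Blom, G. (1976). Some properties of incomplete $U$-statistics. \emph{Biometrika} 63, 573--580.

Blum, A. and Hu, L. (2018). Active tolerant testing. \emph{Conference on Learning Theory}.

Chakrabortty, A. and Cai, T. (2018). Efficient and adaptive linear regression in semi-supervised settings. \emph{Annals of Statistics} 46, 1541--1572.

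DeGroot, M. H. (1959). Unbiased sequential estimation for binomial populations. \emph{Annals of Mathematical Statistics} 30, 80--101.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Elfving, G. (1952). Optimum allocation in linear regression theory. \emph{Annals of Mathematical Statistics} 23, 255--262.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. \emph{Journal of the Royal Statistical Society, Series B} 41, 148--177.

Gunn, K., Lu, W. and Song, R. (2022). Adaptive semi-supervised inference for optimal treatment decisions with electronic medical record data. arXiv:2203.02318.

Haldane, J. B. S. (1945). On a method of estimating frequencies. \emph{Biometrika} 33, 222--225.

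Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Ma, V. L. and Cand\`es, E. J. (2026). Optimized labeling resource allocation for prediction-assisted inference via OPAL. arXiv:2606.03211.

Okamoto, I., Amari, S. and Takeuchi, K. (1991). Asymptotic theory of sequential estimation: differential geometrical approach. \emph{Annals of Statistics} 19, 961--981.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, 335--421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. \emph{Annals of Statistics} 45, 1951--1987. arXiv:1512.02174.

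Skalnes, E. and Oberst, M. (2026). Fixed-size active statistical inference. arXiv:2610.27389.

Tao, R., Zeng, D. and Lin, D.-Y. (2020). Optimal designs of two-phase studies. \emph{Journal of the American Statistical Association} 115, 1946--1959.

Wang, X., Huo, Y., Peng, L. and Zou, C. (2026). Learning $U$-statistics with active inference. arXiv:2605.11638.

Zrnic, T. and Cand\`es, E. J. (2024). Active statistical inference. arXiv:2403.03208.

\endgroup
\end{document}
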